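# Universality and Intractability of Coherent Predictions at Several Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictions at several horizons are coherent if they are conditional marginals of one probability law, as Bayesian predictions are. Direct predictions, which use a separate model for each horizon, need not be. We ask whether a coherent predictor can do as well as given direct ones under the Kullback-Leibler divergence. In principle it can. On any sample space, for any measurable direct densities, a single law has regret $O(T^{4/5}(\ln T)^{5/2})$ at every fixed horizon, on almost every sequence. Our main result is that finding such a law is intractable, even when the direct predictions are exactly correct. Fix a finite set of horizons, and let a finite alphabet be part of the input. Matching correct direct predictions to within $\varepsilon$ per observation is trivial if the set contains 1 or is a singleton. For every other set, including $\{2,3\}$, polynomial space suffices, but time polynomial in the input and in $1/\varepsilon$ would imply P = PSPACE. For these sets, black box access requires $\exp(\varepsilon^{-c})$ evaluations, for some $c>0$, on alphabets of size at most $1/\varepsilon$. This last bound uses no complexity assumption.

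**Key Words:** Bayesian prediction, coherence, direct and iterated forecasts, interactive proofs, universal prediction.

**JEL Classification:** C11, C53, C63.

## 1 Introduction

Forecasts are usually wanted at several horizons at once. A Bayesian obtains them from one probability law by integrating out the intermediate observations. The resulting iterated predictions are coherent: today's prediction of an event is the expectation of tomorrow's. The usual alternative is to specify a model for each horizon. These direct predictions can be more robust to misspecification, but they may contradict each other. The two methods have been compared at length, mostly in linear models (e.g. Marcellino et al., 2006, Chevillon, 2007, Somalwar et al., 2026).

Sancetta (2007) establishes universality of one step ahead Bayesian predictions on general sample spaces. His Section 3.4 leaves open the problem of Kullback-Leibler (KL) bounds $h$ steps ahead, and asks for an approach that works with the $h$ step distribution without specifying the law of the whole segment. Two cases are easy. If a correct joint model is available, his bound for segments applies, because marginalization cannot increase the divergence. If only one horizon matters, one can run $h$ interleaved posteriors, as in Weinberger and Ordentlich (2002). Two questions remain. Can a single law be as good as the direct predictions at all horizons? If so, can it be computed?

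We answer the first question affirmatively, assuming only that the direct predictions have measurable densities. This gives resolvability bounds at all horizons for one law, under arbitrary misspecification.

The answer to the second question is negative in general, and this is the main contribution. Suppose a forecaster is handed the true two step and three step predictive distributions of a process. Nothing is left to estimate, and a coherent predictor that reproduces them exists, namely the process itself. We show that finding any predictor that approximately reproduces them is PSPACE-hard when the alphabet is part of the input. We also determine exactly which finite sets of horizons have this property. Thus direct prediction can have a computational advantage over every iterated method, whatever the model or prior on which that method is based.

Section 2 states the results, each followed by a discussion of related work. Section 3 explains the source of the difficulty and the limits of the results. The appendix contains the proofs.

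### 1.1 Background and Notation

Observations take values in a measurable space $\mathcal Z$ with a sigma finite measure $\mu$. A history is a finite sequence $x=z^t=(z_1,\dots,z_t)$, and $xz$ denotes concatenation. All densities are with respect to $\mu$ and are jointly measurable in their arguments.

A *direct predictor* at horizon $h$ is a family of densities $p_h(\cdot|z^t)$ for $Z_{t+h}$. No relation between different horizons is assumed. A *coherent predictor* $Q$ is a family of one step densities $q(\cdot|x)$. Its predictions at longer horizons are

$$q_1=q,\qquad q_h(y|x)=\int q(z|x)\,q_{h-1}(y|xz)\,\mu(dz).$$

Its regret at horizon $h$ is

$$R_{h,T}:=\sum_{t=0}^{T-h}\ln\frac{p_h(z_{t+h}|z^t)}{q_h(z_{t+h}|z^t)}.$$

A data generating law $P$ is also specified by one step densities, and $p_h^*$ denotes its $h$ step densities. The total expected divergence at horizon $h$ is

$$D^h_T(P\|Q):=\sum_{t=0}^{T-h}\mathbb E_P\ln\frac{p^*_h(Z_{t+h}|Z^t)}{q_h(Z_{t+h}|Z^t)},$$

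and $D_T^h(P\|p_h)$ is defined in the same way. A direct predictor is *correct* if $p_h=p_h^*$. In that case $D_T^h(P\|Q)=\mathbb E_PR_{h,T}$.

### 1.2 Direct Bayesian Predictions

Let $\{p_{\theta,h}:\theta\in\Theta_h\}$ be a class of direct predictors, with prior $w_h$. The interleaved Bayesian predictor is

$$p_h(y|z^t)=\int p_{\theta,h}(y|z^t)\,w_h(d\theta|z^t),\qquad w_h(d\theta|z^t)\propto w_h(d\theta)\prod_{\substack{h\le s\le t\\ s\equiv t \bmod h}}p_{\theta,h}(z_s|z^{s-h}).\tag{1}$$

Any fixed density is used where the posterior is undefined. Each horizon has its own posteriors, so these predictions are in general incoherent. Using a single posterior restores coherence, but at a cost.

**Example 1** *Consider two binary models: a fair coin, and a Markov chain that changes state with probability 0.9. Let all observations be zero. If the coin has positive prior weight, the posterior concentrates on it. The two step probability of zero then tends to 0.5, whereas the chain gives 0.82. If the coin has no prior weight, the one step probability of zero is 0.1, whereas the coin gives 0.5. Every prior therefore has linear regret against one of the models at one of the two horizons.*

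## 2 Universality and Complexity Results

### 2.1 Universality at All Horizons

The conflict in Example 1 can always be removed by a suitable law.

**Theorem 1** *There is an absolute constant $C$ with the following property. For any direct predictors $p_1,p_2,\dots$ there is a coherent predictor $Q$ such that, for all $h\ge1$ and $T\ge2$,*

$$R_{h,T}\le b_{h,T}:=C\left[T^{4/5}(\ln T)^{5/2}+h2^h\right]\qquad\mu^T\text{-almost everywhere}.$$

**Corollary 1** *Apply Theorem 1 to the predictors (1). For every $P$, $h$ and $T\ge 2$,*

$$D^h_T(P\|Q)\le\inf_{\delta>0}\Big\{\delta-h\ln w_h\big(\{\theta:D_T^h(P\|p_{\theta,h})\le\delta\}\big)\Big\}+b_{h,T}.$$

**Remark 1** *The infimum is an unstandardized resolvability index for the direct models. If it is $o(T)$ uniformly over a class of laws $P$, then $Q$ is universal for that class at horizon $h$. The same $Q$ serves every horizon, and no joint model is specified.*

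Aggregation at a given horizon is studied by Weinberger and Ordentlich (2002) and Korotin et al. (2018), without coherence across horizons. Vovk (2023) and Reason et al. (2026) study how to test or measure the coherence of successive predictions. Defensive forecasting (Chernov et al., 2010) controls several losses at once by a fixed point argument, for one step predictions of finitely many outcomes.

Our proof first controls a weighted sum of regrets. This step is a dynamic, infinite dimensional version of the dominance arguments of Predd et al. (2009) and Briggs and Pettigrew (2020), and it uses the entropy duality of Grünwald and Dawid (2004). The weights are then chosen as in Blackwell (1956).

### 2.2 The Complexity of Matching Correct Predictions

For the rest of the section $\mathcal Z$ is finite and $\mu$ is counting measure. Fix a finite nonempty set $\mathcal H$ of horizons. Put $H:=\max\mathcal H$ and $D_T(P\|Q):=\sum_{h\in\mathcal H}D^h_T(P\|Q)$.

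**Definition 1** *An instance of the reconciliation problem consists of the integers $|\mathcal Z|$, $T$ and $1/\varepsilon$, written in unary, and Boolean circuits that compute rational direct predictions $p_h(\cdot|z^t)$ for $h\in\mathcal H$ and $t\le T-h$. These are promised to be correct for some law $P$. A solution is a deterministic algorithm that maps the instance and a history $x$ to a distribution $q(\cdot|x)$, in such a way that $D_T(P\|Q)\le\varepsilon T$.*

The algorithm may evaluate the circuits at any history, observed or not. It does not have to recover $P$ or to predict well one step ahead, unless $1\in\mathcal H$.

**Theorem 2** *If $1\in\mathcal H$ or $|\mathcal H|=1$, the reconciliation problem has a polynomial time solution with $D_T=0$. For every other $\mathcal H$:*

*(i) there is a solution in polynomial space;*

*(ii) there is a solution in polynomial time if and only if* P = PSPACE*;*

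*(iii) if, for some fixed $a\geq 1$, a polynomial time algorithm achieves $D_T(P\|Q)/T\le|\mathcal Z|^aT^{-1/a}$ on all instances, then* PSPACE = MA.

Here MA is the class of languages with proofs that can be checked in probabilistic polynomial time. The equality PSPACE = MA would collapse the polynomial hierarchy (e.g. Arora and Barak, 2009).

**Remark 2** *Part (iii) allows the forecaster to learn from a long sample. It shows that a polynomial rate of convergence, such as that of Theorem 1, is out of reach of polynomial time algorithms unless* PSPACE = MA. *This applies to regret against arbitrary direct predictors at any set of horizons with two elements larger than 1, since the other horizons can be ignored.*

The closest precedent is Fortnow and Vohra (2009), who design tests that a forecaster can pass only by solving hard problems. The idea of casting the forecaster as the prover of an interactive proof comes from their work. Dwork et al. (2021) obtain related hardness results for tests with access to the predictor. In Theorem 2 no test is designed. The criterion is KL divergence at fixed horizons, and the optimal predictions for that criterion are given to the forecaster. This also separates the result from lower bounds for predicting hidden Markov models (Sharan et al., 2018, Han et al., 2024), where the difficulty is to learn the predictions.

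### 2.3 Bounds without Complexity Assumptions

Suppose now that the correct direct predictions are available only as a black box. One *evaluation* returns $p_h(\cdot|x)$ for a chosen $h\in\mathcal H$ and a chosen history $x$. A forecaster *uses at most $M$ evaluations* if each $q(\cdot|x)$ is determined by at most $M$ adaptively chosen evaluations. This covers sequential algorithms that make at most $M$ evaluations along any sample path. Computing time is unrestricted. The forecaster may also use a random seed, common to all histories.

**Theorem 3** *Suppose $1\notin\mathcal H$ and $|\mathcal H|\ge2$. There is a constant $C$, depending only on $\mathcal H$, such that the following hold.*

*(i) Let $n\ge C$ be prime, $L\ge2$ and $T\ge CL$. There is an alphabet with at most $3n^4$ symbols such that, for every forecaster using fewer than $2^{L-2}n^{-H}$ evaluations, some $P$ satisfies*

$$\mathbb E\,D_T(P\|Q)/T\ge(nL)^{-C}e^{-CL/n},$$

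*where the expectation is over the seed.*

*(ii) For every finite alphabet and $0<\varepsilon\le1/2$, there is a forecaster using at most $\exp\{C\varepsilon^{-1}\ln^2(|\mathcal Z|/\varepsilon)\}$ evaluations with $D_T(P\|Q)\le\varepsilon T$ for all $P$ and $T$.*

**Remark 3** *Take $L=n$, with $n$ a small power of $1/\varepsilon$. For small $\varepsilon$ and any $T\geq1/\varepsilon$, accuracy $\varepsilon$ then requires $\exp(\varepsilon^{-c})$ evaluations on an alphabet of size at most $1/\varepsilon$, where $c>0$ depends on $\mathcal H$. By (ii), the number of evaluations needed on such alphabets is $\exp(\varepsilon^{-\Theta(1)})$. Alternatively, fix $n$ and let $L$ be of order $\ln T$. For any $a,\gamma>0$, this gives a fixed alphabet on which $T^a$ evaluations leave a worst case divergence of at least $T^{1-\gamma}$ for all large $T$.*

The proof of (i) applies the secret sharing scheme of Shamir (1979) recursively. Juma et al. (2009) prove related query bounds for the summation of polynomials.

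## 3 Discussion

### 3.1 Why Two Horizons Are Enough

Consider $\mathcal H=\{2,3\}$. Coherence gives the identities

$$q_3(\cdot|x)=\sum_zq(z|x)q_2(\cdot|xz),\qquad q_2(\cdot|x)=\sum_zq(z|x)q(\cdot|xz).$$

Once $q_2$ and $q_3$ are prescribed, the first identity fixes some linear features of $q(\cdot|x)$ and leaves others free. We use the free features to hold a polynomial over a finite field. The second identity links the polynomial held at $x$ to those held at its successors.

Most observations act as random challenges, which select a successor. A wrong polynomial agrees with the right one at few points, so an error survives almost every challenge. It eventually reaches a history at which the direct predictions reveal the right polynomial. Hence a forecaster who matches both horizons must behave like an honest prover in the protocol of Lund et al. (1992), Shamir (1992) and Shen (1992). The construction has to enforce all this while making the polynomials cancel from the direct predictions elsewhere.

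### 3.2 Further Remarks

Theorem 1 is an existence result, and we do not claim that its rate is optimal. Theorem 2 lets the alphabet grow with the instance. For a fixed alphabet, Theorem 3 gives only polynomial lower bounds, with exponents that increase with the alphabet size. The classification in Theorem 2 concerns correct direct predictions; the case $\mathcal H=\{1,h\}$ with incorrect ones is not settled here.

The hard processes are artificial, and the results do not exclude efficient reconciliation within structured model classes. They show that any general guarantee of this kind has to use such structure.

## A Appendix: Proofs

The proofs rely on two lemmata, which are stated and proved in Section A.1.

**Proof.** [Theorem 1] Replacing $\mu$ by an equivalent probability measure does not change ratios of densities, so assume $\mu(\mathcal Z)=1$. For each target date $\tau$, replace $p_h(\cdot|z^{\tau-h})$ by $(\tau p_h+1)/(\tau+1)$. Regret against the original predictor exceeds regret against the new one by at most $\ln(T+1)$. Hence we may assume $p_h\ge1/(\tau+1)$.

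We construct auxiliary one step densities $\tilde q$, with $\tilde q=1$ at date 1, and set

$$q(y|z^{\tau-1}):=\frac{\tau}{\tau+1}\tilde q(y|z^{\tau-1})+\frac1{\tau(\tau+1)}\sum_{h=1}^\tau p_h(y|z^{\tau-h}).$$

The $h$th term of the sum does not depend on the last $h-1$ observations. Integrating them out gives the first of the following inequalities, and keeping only the $\tilde q$ terms gives the second:

$$q_h(y|z^{\tau-h})\ge\frac{p_h(y|z^{\tau-h})}{\tau(\tau+1)},\qquad q_h(y|z^{\tau-h})\ge\frac{\tau-h+1}{\tau+1}\tilde q_h(y|z^{\tau-h}).\tag{2}$$

Consider the epoch $(N,2N]$, where $N=2^i$ and $i\ge0$. Put $K:=i+1$, $B:=\lceil N^{1/5}\rceil$ and $\ell:=\ln(2N(2N+1))$. Divide the epoch into $\nu\le2N^{4/5}$ blocks of length at most $B$. By (2), each target date adds at most $\ell$ to each regret.

At the start of a block, let $R\in\mathbb R^K$ hold the regrets at horizons $1,\dots,K$ accumulated over the earlier target dates of the epoch. Let $R^+$ be its positive part. Put $\lambda:=R^+/\|R^+\|_1$, or $\lambda:=0$ if $R^+=0$. These weights are measurable functions of the past. Choose $\tilde q$ on the block by Lemma 1.

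Let $r\in\mathbb R^K$ hold the regrets incurred in the block. At each horizon, fewer than $K$ of the predictions were issued before the block started. For the others, the second inequality in (2) costs at most $K/N$ each. Therefore, almost everywhere,

$$\lambda\cdot r\le1+K+K\ell\le3K\ell,\qquad r_h\le B\ell.$$

Call the block *bad* if $R_h>0$ and $r_h<-B^2\ell$ for some $h$. The increases in $R_h$ over the epoch total at most $N\ell$, and $R_h$ is positive at the start of the last block that is bad because of $h$. So there are at most $K(1+N/B^2)$ bad blocks. In each of them, $\Phi:=\|R^+\|_2$ increases by at most $\sqrt KB\ell$.

In any other block, $((R_h+r_h)^+)^2\le(R_h^+)^2+2R_h^+r_h+B^4\ell^2$ for every $h$. Since $\|R^+\|_1\le\sqrt K\Phi$, the new value $\Phi'$ satisfies

$$\Phi'^2\le(\Phi+3K^{3/2}\ell)^2+KB^4\ell^2.$$

By induction and the triangle inequality, at the end of every block

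$$\Phi\le K^{3/2}(1+N/B^2)B\ell+3\nu K^{3/2}\ell+\sqrt{\nu K}B^2\ell=O\big(N^{4/5}(i+1)^{5/2}\big).$$

An incomplete block adds at most $B\ell$. Now sum over epochs. Horizon $h$ is omitted only at dates up to $2^{h-1}$, which contribute $O(h2^h)$ by (2). ■

**Proof.** [Corollary 1] Let $S$ be the set of parameters in the statement, and assume $w_h(S)>0$. Consider the target dates in one residue class modulo $h$. The product of the predictions (1) over these dates telescopes to $\int\prod p_{\theta,h}\,w_h(d\theta)$. Restricting the integral to $S$ and using Jensen's inequality,

$$\sum\ln p_h\ge\ln w_h(S)+\int_S\sum\ln p_{\theta,h}\,\frac{w_h(d\theta)}{w_h(S)}.$$

Sum over the $h$ classes and take expectations. This gives $D_T^h(P\|p_h)\le\delta-h\ln w_h(S)$, and Theorem 1 applies. ■

**Notation 1** *Let $n$ be prime, $F$ the field with $n$ elements, and $F^*:=F\setminus\{0\}$. Let $\mathcal M$ be the set of the $n^4$ polynomials over $F$ of degree at most 3. Consider the tree whose nodes are the words over $F^*$ of length at most $L$, where $L\ge2$. Each node $v$ other than the root has a check, which is a map $c_v:\mathcal M\to F$. A labelling assigns a polynomial $m_v\in\mathcal M$ to each node, so that the root has label 0 and*

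$$c_{vr}(m_{vr})=m_v(r)\quad\text{for every node } v \text{ of depth less than } L \text{ and every } r\in F^*.\tag{3}$$

**Notation 2** *When $1\notin\mathcal H$ and $|\mathcal H|\geq 2$, let $h<k$ be the two smallest elements of $\mathcal H$. For $n\ge4H$, put*

$$J:=L(h-1)+1,\qquad\kappa:=2^{-\lceil4hL/n\rceil},\qquad\eta:=\frac{\kappa}{40Ln^{11}},\qquad\vartheta:=\frac{\kappa}{320hn^9}.$$

*Given a coherent predictor $Q$, and letting $w$ range over words including the empty one, put*

$$d(x):=\|q_h(\cdot|x)-p_h(\cdot|x)\|_1+\|q_k(\cdot|x)-p_k(\cdot|x)\|_1,\qquad\Delta(x):=\sum_{|w|\le k-1}d(xw).$$

**Proof.** [Theorem 2] If $1\in\mathcal H$, take $q=p_1$. If $\mathcal H=\{j\}$, take $q(\cdot|z^{\tau-1})=p_j(\cdot|z^{\tau-j})$ for $\tau\ge j$, and any distribution at earlier dates. In both cases $D_T=0$.

*Part (i).* Fix a precision $2^{-b}$ and put $\beta:=(|\mathcal Z|+1)2^{-b}$. A *plan* at a history $x$ is an array $\pi_j(y)$, for $y\in\mathcal Z$ and $1\le j\le\min(H,T-|x|)$, of nonnegative multiples of $2^{-b}$ with $\sum_y\pi_j(y)\le1$. The empty plan at a history of length $T$ is admissible. A plan at a shorter history $x$ is admissible if two conditions hold:

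- $\pi_j\ge p_j(\cdot|x)-\beta$ for each of its indices $j\in\mathcal H$;
- there are admissible plans $\pi^z$ at the histories $xz$ such that $\pi_j\le\sum_z\pi_1(z)\pi^z_{j-1}+\beta$ for $j\ge2$.

Rounding down the predictions of $P$ gives admissible plans at all histories. Admissibility is decided by a recursion of depth $T$ that stores $|\mathcal Z|$ plans at each level, hence in polynomial space.

Select the lexicographically first admissible plan at the empty history. At each step, select the first family $(\pi^z)$ that witnesses admissibility of the current plan. Let $\tilde q(\cdot|x)$ be $\pi_1$, with the missing mass placed on a fixed symbol. Induction on $j$ gives $\tilde q_j\ge\pi_j-(j-1)\beta$, so $\tilde q_j\ge p_j-j\beta$ for $j\in\mathcal H$.

Put $q:=(1-\delta)\tilde q+\delta/|\mathcal Z|$, with $\delta:=\varepsilon/(4H^2)$. Then $q_j\ge(1-\delta)^j\tilde q_j$ and $q_j\ge\delta/|\mathcal Z|$, so

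$$p_j/q_j\le(1-\delta)^{-H}+H\beta|\mathcal Z|/\delta.$$

For $b$ of order $\ln(|\mathcal Z|H/\varepsilon)$, the logarithm of the right side is at most $\varepsilon/H$. This proves (i). The procedure consists of polynomially many polynomial space decisions, so it also proves the "if" part of (ii).

*A labelling that encodes a formula.* Deciding a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete (e.g. Arora and Barak, 2009). We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of a variable by new copies, quantify the copies existentially and innermost, and add a cycle of implications through the variable and its copies.

Let the variables be $X_1,\dots,X_s$. Arithmetize the clauses as

$$f:=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}(1-\text{literal})\Big),$$

where $\neg X_i$ is read as $1-X_i$. This polynomial has degree at most 3 in each variable. For a polynomial $g$, let $g_0$ and $g_1$ be its restrictions to $X_i=0$ and $X_i=1$. Following Shen (1992), define the operators

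$$\forall_ig:=g_0g_1,\qquad\exists_ig:=1-(1-g_0)(1-g_1),\qquad\Lambda_ig:=(1-X_i)g_0+X_ig_1.$$

Apply the quantifiers to $f$ from the innermost outwards, applying $\Lambda_1,\dots,\Lambda_s$ before each one. With $L=s(s+1)$, this gives polynomials $f_L=f$ and $f_{l-1}=O_lf_l$, where the operator $O_l$ acts on a variable $X_{i(l)}$. All of them have degree at most 3 in each variable, and $f_0$ is the truth value of the formula.

Choose a prime $n$ between $\max(L,4H)$ and twice that number. Attach to each node $v$ of depth $l\ge1$ a point $a_v\in F^s$. At depth 1 let $a_v=0$, and obtain $a_{vr}$ from $a_v$ by setting coordinate $i(l)$ to $r$. Let $m_v$ be $f_l$ as a polynomial in $X_{i(l)}$, with the other variables fixed at $a_v$.

At depth 1 let $c_v\equiv0$. At depth $l\ge2$, let $c_v(m)$ be the result of applying $O_l$ to $m$, regarded as a polynomial in $X_{i(l)}$, and evaluating at $a_v$. Then, for $v$ of depth $l\geq1$,

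$$c_{vr}(m_{vr})=f_l(a_{vr})=m_v(r).$$

Condition (3) also holds at the root, so this is a labelling. The checks and the labels of the leaves are computable in polynomial time. The label of any node of depth 1 gives the truth value, on applying $O_1$.

Use this labelling in every block in Lemma 2. By Lemma 2(a), circuits for the correct direct predictions can be built in time polynomial in $T$ and the length of the formula. The numbers $J$, $1/\kappa$, $1/\eta$ and $1/\vartheta$ are polynomially bounded.

Given a history $x_0$ as in Lemma 2(b), compute $\hat m$ for each $r_1\in F^*$, apply $O_1$, and take the majority. If $\mathcal E(x_0)\le\vartheta$, at least four fifths of these polynomials are right, so the majority is the truth value.

*Part (ii).* Take $T=2J+4k$. By Lemma 2(c), the empty history $x_0$ satisfies $\mathcal E(x_0)\le2k\kappa^{-1}\eta^{-k}T\sqrt\varepsilon$. This is at most $\vartheta$ for a polynomially bounded $1/\varepsilon$. Hence $n-1$ calls to a solution decide the formula.

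*Part (iii).* Take $T$ to be a sufficiently large polynomial in the length of the formula. By (5), some history $x_0$ has $\mathcal E(x_0)\le\vartheta/3$. This history serves as the proof.

The verifier can compute $\Delta(x)$ in polynomial time, because $k$ is fixed, and $\Delta(x)\le4k|\mathcal Z|^k$. It can therefore estimate $\mathcal E(x_0)$ to within $\vartheta/3$, with probability at least $2/3$, by sampling $r_1,\dots,r_L$. It accepts if the estimate is at most $2\vartheta/3$ and the majority says that the formula is true.

A true formula is then accepted, with the history above, with probability at least $2/3$. Suppose the formula is false and any history of an allowed length is offered. If $\mathcal E(x_0)\le\vartheta$, the majority says false. If $\mathcal E(x_0)>\vartheta$, the estimate exceeds $2\vartheta/3$ with probability at least $2/3$. Thus PSPACE $\subseteq$ MA, and the reverse inclusion always holds. ■

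**Proof.** [Theorem 3] *Part (i).* Take $c_v(m):=m(0)$ at every node. The labellings then form a vector space over $F$. Draw one uniformly for each block, independently, and apply Lemma 2.

We first prove a claim. Let $v$ have depth $L-j$, and let $S$ be a set of fewer than $2^j$ leaves of its subtree. Then the subtree can be labelled, subject to (3), so that $m_v(0)=1$ and all leaves in $S$ have label 0.

For $j=0$ the set $S$ is empty, and we take $m_v=1$. For $j\ge1$, at most one child has $2^{j-1}$ or more elements of $S$ in its subtree. Call it $vr^*$, choosing any child if there is none. Put $m_v(X):=1-X/r^*$, and label the subtree of $vr^*$ with zeros. For each other child $vr$, multiply the labelling given by induction by $m_v(r)$. This proves the claim.

Now let $r_1$ be a node of depth 1, and let $S$ be any set of fewer than $2^{L-2}$ leaves. Apply the claim to the children of $r_1$, and give label zero to all nodes outside its subtree. After rescaling, this yields a labelling that vanishes on $S$ and has $m_{r_1}(X)=X$.

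Fix a block, let $x_0$ be the history preceding it, drawn from $P$, and let $\hat m$ be as in Lemma 2(b). Condition on the seed, the labellings of the other blocks, $x_0$ and $r_1$. The labelling of this block remains uniform. By Lemma 2(a), $\hat m$ is determined by the labels of an adaptively chosen set $S$ of fewer than $2^{L-2}$ of its leaves.

Condition also on these leaves and their labels. The set of labellings that remain possible is invariant under adding multiples of the labelling just constructed. So the linear coefficient of $m_{r_1}$ is uniform, and $\hat m=m_{r_1}$ with probability at most $1/n$.

By Lemma 2(b), $\mathbb E\,\mathcal E(x_0)\ge4\vartheta$ for every block covered by that lemma. Taking expectations in (5) and using Jensen's inequality,

$$\mathbb E\,D_T(P\|Q)/T\ge\left(\frac{\vartheta\kappa\eta^k}{2kJ}\right)^2\ge(nL)^{-C}e^{-CL/n}.$$

This holds on average over the labellings, and therefore for at least one choice of them.

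*Part (ii).* Put $\delta:=\varepsilon/(4H^2)$, and use blocks of length $B:=\lceil2H^2\varepsilon^{-1}\ln(|\mathcal Z|/\delta)\rceil$. Given the history preceding a block, evaluate the direct predictions at all its extensions within the block. This takes at most $H|\mathcal Z|^B$ evaluations.

By a fixed rule, choose one step distributions $\tilde q$ on the block that reproduce every direct prediction issued and resolved within it. Such distributions exist, since those of $P$ qualify. Put $q:=(1-\delta)\tilde q+\delta/|\mathcal Z|$.

Each prediction within a block has divergence at most $-H\ln(1-\delta)\le2H\delta$. At most $H^2$ predictions cross each boundary, and each has divergence at most $\ln(|\mathcal Z|/\delta)$. The total is at most $2H^2\delta T+(T/B)H^2\ln(|\mathcal Z|/\delta)\le\varepsilon T$. ■

### A.1 Technical Lemmata

We use the variational principle of Ekeland (1974) in the following form. Let $\Psi$ be a lower semicontinuous function from a complete metric space to $[0,\infty]$, finite at some point. For every $\epsilon>0$ there is a point $f$ with $\Psi(f)<\infty$ and $\Psi(f')\ge\Psi(f)-\epsilon\,\mathrm{dist}(f,f')$ for all $f'$.

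**Lemma 1** *Let $\mu$ be a probability measure and $0\le s<S$. Let $\lambda_1,\dots,\lambda_K$ be measurable functions of $z^s$ with values in $[0,1]$. Suppose the direct densities with target dates up to $S$ are bounded away from zero. Then there are one step densities $\tilde q$ for the dates $s+1,\dots,S$ such that, $\mu^S$-almost everywhere,*

$$\sum_{h=1}^K\lambda_h(z^s)\sum_{t=s}^{S-h}\ln\frac{p_h(z_{t+h}|z^t)}{\tilde q_h(z_{t+h}|z^t)}\le1.$$

**Proof.** [Lemma 1] The probability densities $f$ on $\mathcal Z^S$ form a complete metric space under the $L_1$ distance. For such an $f$, let $u_{h,t}$ be the marginal density of $(z^t,z_{t+h})$, and let $v_{h,t}:=f(z^t)p_h(z_{t+h}|z^t)$. Define

$$I(f):=\sum_{h=1}^K\sum_{t=s}^{S-h}\int\lambda_h\Big(u_{h,t}\ln\frac{u_{h,t}}{v_{h,t}}-u_{h,t}+v_{h,t}\Big)d\mu^{t+1},$$

$$\Psi(f):=I(f)+\epsilon\int(f-1-\ln f)\,d\mu^S.$$

The integrands are nonnegative and lower semicontinuous in their arguments, and $u_{h,t}$ and $v_{h,t}$ depend continuously on $f$ in $L_1$. By Fatou's lemma along almost everywhere convergent subsequences, $\Psi$ is lower semicontinuous. Also $\Psi(1)<\infty$, because the $p_h$ are bounded away from zero.

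Let $f$ be given by Ekeland's principle with the same $\epsilon$. Since $\Psi(f)<\infty$, we have $f>0$ almost everywhere. Let $f_h$ be its $h$ step conditional densities, and put

$$G:=\sum_{h,t}\lambda_h\ln\frac{f_h(z_{t+h}|z^t)}{p_h(z_{t+h}|z^t)}.$$

Then $G$ is integrable under $f$, with mean $I(f)\ge0$.

Take a set $E$ of probability $\pi>0$ under $f$, and put $f^a:=(1-a)f+af1_E/\pi$ for $0<a<1$. Write $f^a_h/p_h=(f_h/p_h)(f_h^a/f_h)$. By the chain rule and data processing, each expected conditional divergence between $f_h^a$ and $f_h$ is at most the divergence between $f^a$ and $f$. The latter is at most their chi-square divergence, which is at most $a^2/\pi$. Hence

$$I(f^a)\le(1-a)I(f)+a\,\mathbb E_f[G|E]+KSa^2/\pi.$$

The second term of $\Psi$ increases by at most $-\epsilon\ln(1-a)$, and $\|f^a-f\|_1\le2a$. Substitute these bounds in Ekeland's inequality, divide by $a$ and let $a\to0$. We obtain $\mathbb E_f[G|E]\ge I(f)-3\epsilon\ge-3\epsilon$.

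As $E$ is arbitrary, $G\ge-3\epsilon$ almost everywhere. Take $\epsilon=1/3$, and let $\tilde q$ be the one step conditional densities of $f$, set to 1 where they are undefined. ■

**Lemma 2** *Use Notation 1 and 2. Divide the dates into blocks of length $J$. Fix the checks, and a labelling for each block. There is a law $P$ on an alphabet $\mathcal Z\supset\mathcal M$ with at most $3n^4$ symbols, and there are words $w_r$, $r\in F^*$, of length $h-1$, with the following properties. The alphabet and the words do not depend on the labellings, and $p_j$ denotes the correct direct predictor for $P$.*

*(a) For $j\in\mathcal H$, the prediction $p_j(\cdot|x)$ is determined by the checks and by the labels of at most $n^H$ leaves, selected by $j$ and $x$. It can be computed exactly from them in time polynomial in $n$, $L$ and $|x|$. The law of the observations preceding a block depends only on the labellings of earlier blocks.*

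*(b) Let $Q$ be any coherent predictor. Let $x_0$ be any history whose length is a multiple of $J$ and at most $T-J-2k$. Draw $r_1,\dots,r_L$ independently and uniformly from $F^*$, and put*

$$x_l:=x_0w_{r_1}\cdots w_{r_l},\qquad\mathcal E(x_0):=\sum_{l=0}^L\mathbb E\Delta(x_l).$$

*Let $\hat m$ be the first maximizer of $q(m|x_1)$ over $\mathcal M$, and let $m_{r_1}$ refer to the block following $x_0$. Then*

$$\Pr(\hat m\ne m_{r_1})\le\frac1{10}+\frac{\mathcal E(x_0)}{10\vartheta}.$$

*(c) Summing over the lengths $t$ allowed in (b),*

$$\sum_t\mathbb E_P\mathcal E(Z^t)\le2k\kappa^{-1}\eta^{-k}\sqrt{TD_T(P\|Q)}.\tag{4}$$

*If $T\ge2J+4k$, there are at least $T/(4J)$ such lengths, so the average of the summands satisfies*

$$\operatorname{ave}_t\,\mathbb E_P\mathcal E(Z^t)\le8kJ\kappa^{-1}\eta^{-k}\sqrt{D_T(P\|Q)/T}.\tag{5}$$

**Proof.** [Lemma 2] Put $\alpha:=1/(n+2)$ and $\rho:=n^{-6}$.

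*Symbols and histories.* Let $A$ be the disjoint union of the *challenges* $F$, the *messages* $\mathcal M$, the *points* $F^*\times F$, and two further symbols $\circ$ and $\dagger$. The alphabet $\mathcal Z$ consists of $A$ and an *echo* $\bar b$ of each $b\in A$. Thus $|\mathcal Z|=2(n^4+n^2+2)\le3n^4$.

For $a\in F\cup\mathcal M$, let $w_a$ be the word consisting of $a$ followed by $h-2$ copies of $\circ$. The *tail* of a history $x$ is its last $|x|\bmod J$ symbols. We classify histories by their tails.

- A history is *at the node* $v=r_1\cdots r_l$ if its tail is $w_{r_1}\cdots w_{r_l}$.
- If $x$ is at a node $v$ of depth less than $L$, then $xw_0$ is a *mask* of $v$, and $xw_m$ is a *reply* to the message $m$.
- Every other history is *plain*.

For each history $x$, define a map $\phi_x:\mathcal Z\to A$. It sends every echo to $\dagger$. On $A$ it is the identity, with three exceptions:

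- at a node $vr$ that is not a leaf, it sends each message $m$ to the point $(r,c_{vr}(m))$;
- at a mask, it sends every message to $\dagger$;
- at a reply to $m$, it sends each point $(r,u)$ to $(r,u-m(r))$.

These maps do not depend on the labellings.

*The law $P$.* Define an excess $\chi_x$ on $\mathcal Z$, which is zero except as follows.

- At a node $v$, each challenge has excess $\alpha-\eta$, and the message $m_v$ has excess $\rho$. If $v$ ends in $r$, each point $(r,u)$ with $u\ne c_v(m_v)$ also has excess $\rho$.
- At a mask of $v$, each message $m$ has excess $\rho\,\#\{r\in F^*:m_{vr}\ne m\}$.
- At a reply to $m$, each point $(r,m(r))$, $r\in F^*$, has excess $\alpha$.

For a date $\tau\geq k$, let $e_\tau$ be the echo of $\phi_{z^{\tau-k}}(z_{\tau-k+1})$. For $\tau<k$, let $e_\tau:=\bar\circ$. Set

$$P(z|z^{\tau-1}):=\eta+\alpha1\{z=e_\tau\}+\chi_{z^{\tau-1}}(z)\qquad(z\ne\circ),\tag{6}$$

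and give the remaining mass to $\circ$.

The total excess is at most $n\alpha+n\rho$ at a node, $1/n$ at a mask, and $n\alpha$ at a reply. Since $n\rho+|\mathcal Z|\eta\le\alpha$, every symbol, including $\circ$, has probability at least $\eta$. At plain histories, $\circ$ has probability $s:=1-\alpha-(|\mathcal Z|-1)\eta\ge1-2/n$. Put $\sigma:=s^{h-2}\ge1/2$.

Both $(n-1)\alpha\sigma$ and $1-3/(n-1)$ are at least $1-2h/n$. Since $1-y\ge4^{-y}$ on $[0,1/2]$,

$$((n-1)\alpha\sigma)^L\ge\kappa,\qquad(1-3/(n-1))^L\ge\kappa.\tag{7}$$

*Part (a).* We need three observations.

First, the probability of reaching a given node, a mask or a reply at a given date, from any history, does not depend on the labellings. Indeed, at a node each challenge has probability $\alpha$ and the messages have total probability $\rho+n^4\eta$. At plain histories $\circ$ has probability $s$.

Second, consider the law of $\phi_x(Z_{|x|+1})$ given $x$. It is the same at all plain histories, the same at all masks, and the same at all replies. At the root it is known, because the root has label 0. At any other node $vr$, including a leaf,

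$$P\big((r,u)|x\big)+\sum_{m:\,c_{vr}(m)=u}P(m|x)=\eta+\rho+\eta|c_{vr}^{-1}(u)|.\tag{8}$$

So this law depends on the labelling only at a leaf, and then only through the label of that leaf.

Third, let $x$ be at a node $v$ of depth less than $L$. The expected excess $h-1$ dates later is

$$\sigma\Big[\alpha\sum_{r\in F^*}\chi_{xw_r}+\alpha\chi_{xw_0}+\sum_{m}P(m|x)\chi_{xw_m}\Big].$$

Its value at a challenge is $\sigma\alpha(n-1)(\alpha-\eta)$. At a message $m$, the children with label $m$ and the mask together give $\sigma\alpha\rho(n-1)$. At a point $(r,u)$, by (3), its value is

$$\sigma\alpha\big[\rho1\{u\ne m_v(r)\}+\rho1\{u=m_v(r)\}+\eta n^3\big]=\sigma\alpha(\rho+\eta n^3).\tag{9}$$

None of these values depends on the labelling. From any other history, the excess $h-1$ dates later is zero, unless that later history is at the root, where the excess is known.

Now let $|x|=t$ and $j\in\mathcal H$, so that $j\ge h$. Take the expectation of (6) at $\tau=t+j$, given $x$. For the excess term, condition on $Z^{t+j-h}$ and use the first and third observations. The echo $e_{t+j}$ is determined by $x$ if $j<k$. If $j\ge k$, condition on $Z^{t+j-k}$ and use the first and second observations.

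At most $n^H$ nodes can be reached at any one of these dates. This gives an explicit polynomial time formula for $p_j(\cdot|x)$, involving the labels of at most $n^H$ leaves. The last assertion of (a) is immediate from (6).

*Part (b), first step: the longer horizon determines the law of $\phi$.* Let $x$ be a history and $w$ a word of length $k-h$, with first symbol $z$. By (6), for $b\in A$,

$$p_h(\bar b|xw)=\eta+\alpha1\{\phi_x(z)=b\},\qquad p_k(\bar b|x)=\eta+\alpha P(\phi_x=b|x).$$

Coherence gives $q_k(\cdot|x)=\sum_wQ(w|x)q_h(\cdot|xw)$. Comparing the two sides at the echoes,

$$\alpha\sum_{b\in A}\big|Q(\phi_x=b|x)-P(\phi_x=b|x)\big|\le d(x)+\max_{|w|=k-h}d(xw).\tag{10}$$

Consequently, at every history that extends $x$ by at most $h-1$ symbols, the laws of $\phi$ under $Q$ and $P$ differ in $L_1$ by at most $\delta:=\Delta(x)/\alpha$.

*Second step: the shorter horizon links a node to its children.* Let $x$ be at a node $v$ of depth less than $L$, and fix a point $y=(r,u)$. Put

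$$U:=\sum_{m:\,m(r)=u}q(m|x),\qquad V:=\sum_{m:\,c_{vr}(m)=u}q(m|xw_r).$$

We expand $q_h(y|x)=\sum_{|w|=h-1}Q(w|x)q(y|xw)$.

If $w\ne w_r$, no other symbol has the same image as $y$ under $\phi_{xw}$. By (10), $q(y|xw)$ is then within $\delta$ of $\eta+\alpha$ when $w=w_m$ with $m(r)=u$, and within $\delta$ of $\eta$ otherwise. If $w=w_r$, then (8) and (10) show that $q(y|xw_r)$ is within $\delta$ of $\eta+W$, where

$$W:=\rho+\eta|c_{vr}^{-1}(u)|-V\in[-1,1].$$

Apply (10) also to the challenge $r$ at $x$, and to $\circ$ at the intervening plain histories. This gives

$$|Q(w_r|x)-\sigma\alpha|\le(h-1)\delta,\qquad|Q(w_m|x)-\sigma q(m|x)|\le(h-2)\delta\,q(m|x).$$

Altogether,

$$\big|q_h(y|x)-\eta-\sigma\alpha(U+W)\big|\le(2h-2)\delta.$$

By (9), $p_h(y|x)=\eta+\sigma\alpha(\rho+\eta n^3)$, and this is within $d(x)\le\delta$ of $q_h(y|x)$. Since $\sigma\ge1/2$,

$$|U-V|\le\xi(x):=\eta n^4+4h\Delta(x)/\alpha^2.\tag{11}$$

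*Third step: errors persist.* For $x$ at a node $v$, let $\omega(x):=\sum_{m\ne m_v}q(m|x)$ be the mass on wrong messages. If $v$ is not a leaf, sum (11) over $u\ne m_v(r)$. By (3), every message $m$ with $c_{vr}(m)\ne m_v(r)$ is wrong at $vr$. Hence

$$\omega(xw_r)\ge\sum_{m:\,m(r)\ne m_v(r)}q(m|x)-n\xi(x).$$

Two distinct messages agree at no more than three points. Averaging over $r\in F^*$ therefore gives

$$\mathbb E\omega(x_{l+1})\ge\Big(1-\frac3{n-1}\Big)\mathbb E\omega(x_l)-n\,\mathbb E\xi(x_l).$$

At a leaf, $\phi$ separates the messages, so (10) gives $\omega(x_L)\le\xi(x_L)$. With (7), it follows that

$$\mathbb E\omega(x_1)\le\frac n\kappa\sum_{l=1}^L\mathbb E\xi(x_l).$$

At the root, $\phi$ also separates the messages, so $Q$ gives the zero polynomial mass at least $\rho-\xi(x_0)$. By (11) with $u=0$, the messages at $x_1$ have total mass at least $\rho-2\xi(x_0)$. If $\hat m\ne m_{r_1}$, that total is at most $2\omega(x_1)$. By Markov's inequality,

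$$\Pr(\hat m\ne m_{r_1})\le\frac2\rho\big(\xi(x_0)+\mathbb E\omega(x_1)\big)\le\frac{2n^7}\kappa\Big((L+1)\eta n^4+\frac{4h\,\mathcal E(x_0)}{\alpha^2}\Big).$$

Since $L+1\le2L$ and $1/\alpha\le2n$, the definitions of $\eta$ and $\vartheta$ give (b).

*Part (c).* Given $x_0$, each possible value of $x_l$ has probability $(n-1)^{-l}$ under the uniform draws, and $(\sigma\alpha)^l$ under $P$. By (7), the ratio is at most $1/\kappa$. Every continuation of length less than $k$ has $P$-probability at least $\eta^k$. Hence, for a block starting after date $t$,

$$\mathbb E_P\mathcal E(Z^t)\le\kappa^{-1}\eta^{-k}\sum_{l=0}^L\sum_{i=0}^{k-1}\mathbb E_P\,d\big(Z^{t+l(h-1)+i}\big).$$

On summing over the blocks, each date occurs at most $k$ times, and all dates are at most $T-k$. By Pinsker's inequality, $d(x)^2$ is at most four times the sum of the divergences at $x$ for horizons $h$ and $k$. The Cauchy-Schwarz inequality now gives (4). The number of allowed lengths is $\lfloor(T-2k)/J\rfloor$, which gives (5). ■
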